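# A short convergence proof for the augmented self-scaling BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourak, Nezhadhosein and Rahpeymaii [J. Math. Model. 11, 323–342, (2023)] proposed three scaling parameters for the augmented memoryless BFGS update. Their main theorem asserts global convergence under the Wolfe conditions for uniformly convex functions with Lipschitz gradient. We prove it without estimating a scaling parameter, a trace, a determinant or an inverse matrix. The update is unchanged when the secant pair is normalized, and the normalized data lie in a compact set. The argument applies to every positive, continuous, scale-invariant parameter and gives a linear rate. The truncation in two of the parameters must be applied in both numerator and denominator, as in the original proof; an example shows that the statement is false if only the denominator is truncated. A second short argument gives $\liminf\|g_k\|=0$ for the three parameters without convexity, provided that the level set is bounded and the gradient term of the augmentation is present.

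*Keywords:* Unconstrained optimization, augmented BFGS, global convergence, compactness.
*AMS Subject Classification 2010:* 90C53, 65K05.

## 1 Introduction and motivation

Consider the minimization of a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ by a quasi-Newton (QN) iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k,\qquad k\ge0,\tag{1}$$

where $g_k=\nabla f(x_k)$ and $B_0=I$. Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The line search (LS) returns a step length $\alpha_k>0$ that meets the Wolfe conditions

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<\delta<\sigma<1.\tag{2}$$

Extending the work of Li and Fukushima [10], among others, Arazm et al. [3] considered the modified secant equation $B_{k+1}s_k=y_k+\tau_ks_k$ with

$$\tau_k=\tau\frac{\max\{\theta_k,0\}}{\|s_k\|^2}+C\|g_k\|^p,\qquad \theta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}),\tag{3}$$

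where $\tau,C,p\ge0$ are constants. This equation is satisfied by the self-scaling memoryless augmented BFGS (SMABFGS) update of Aminifard et al. [1],

$$B_{k+1}=\frac1{v_k}\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big)+\frac{y_ky_k^T}{s_k^Ty_k}+\tau_k\frac{s_ks_k^T}{\|s_k\|^2},\tag{4}$$

in which $v_k>0$ is a scaling parameter. Following Andrei [2], Jourak et al. [8] chose $v_k$ so as to cluster the eigenvalues of (4). They used the trace (TR), the determinant (DT), or the measure function (MF) of Dennis and Wolkowicz [6], and called the resulting algorithm NSMA. Their main result [8, Theorem 1] is that $\liminf\|g_k\|=0$ for uniformly convex $f$.

The proof in [8] has four stages. It bounds the three parameters separately, through the estimates (40)–(55) of that paper. It then bounds the trace of $B_{k+1}$ and obtains sufficient descent as in Babaie-Kafaki [4]. Next it estimates $B_{k+1}^{-1}$ term by term, and finally it applies a lemma of Sugiki et al. [15].

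Related analyses also rest on explicit matrix estimates. Memoryless BFGS was analyzed by Shanno [14]. For limited-memory BFGS, Liu and Nocedal [11] bound the trace and the determinant, and recently Li [9] used the measure function of Byrd and Nocedal [5]. For a memoryless Broyden family, Sakai and Iiduka [13] assume bounds on the scaling parameter and estimate each term of the direction.

Here these estimates are replaced by one observation: $B_{k+1}$ is a continuous, positive definite function of $(s_k/\|s_k\|,\,y_k/\|s_k\|,\,\tau_k)$, and these triples stay in a compact set. Hence the eigenvalues stay in a fixed positive interval, for all three parameters at once. The step from there to convergence is the classical argument of Zoutendijk [17] (see [12, Section 3.2]), which we include. Continuity and compactness are themselves old tools in convergence theory; see Zangwill [16]. Our contribution is to apply them to the normalized secant data of this method.

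Section 2 puts the three parameters in a common form. Section 3 proves the main theorem and then, independently, a result for general functions. Section 4 shows by an example how the truncation in [8] has to be read, and Section 5 concludes.

## 2 A common form of the SMABFGS parameters

Let $D=\{(s,y,t)\in\mathbb R^n\times\mathbb R^n\times\mathbb R:\ s^Ty>0,\ t\ge0\}$, and define on $D$

$$b=\frac{s^Ty}{\|s\|^2}+t,\qquad c=\frac{\|y\|^2}{s^Ty}+t,\qquad a=t\,\psi(c-b).$$

Here $\psi(r)=r$ gives the exact parameters, and $\psi(r)=\max\{\varepsilon,\min\{1/\varepsilon,r\}\}$, with $0<\varepsilon<1$, gives the truncated ones. Either choice is allowed throughout. By the Cauchy–Schwarz inequality, $c\ge b>0$, so $a\ge0$.

The equations that define the parameters, namely (21), (23) and (31) of [8], all have the form $Pv^2+Qv=1$, with

$$(P,Q)=\begin{cases}(0,\ c)&\text{for TR},\\[2pt] (a,\ b)&\text{for DT},\\[2pt] \Big(\dfrac{(n-2)ac}{(n-1)b},\ c-\dfrac{2a}{b}\Big)&\text{for MF}.\end{cases}\tag{5}$$

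In each case the parameter is the positive root. For MF it is understood that $n\ge3$, since formula (32) of [8] divides by zero for $n=2$ and returns zero for $n=1$.

Call a function $v:D\to(0,\infty)$ *admissible* if it is continuous and $v(\rho s,\rho y,t)=v(s,y,t)$ for all $\rho>0$.

**Lemma 1.** *The parameters $v^{TR}$, $v^{DT}$ and $v^{MF}$ are well defined and admissible.*

*Proof.* In each case $P\ge0$, and $Q>0$ wherever $P=0$. So there is exactly one positive root,

$$v=\frac{2}{Q+\sqrt{Q^2+4P}},$$

and this denominator is positive on all of $D$. The functions $a,b,c$ are continuous and unchanged by $(s,y)\mapsto(\rho s,\rho y)$. Hence the same is true of $v$. □

For an admissible $v$, let $B(s,y,t)$ denote the right-hand side of (4) with $s,y,t,v(s,y,t)$ in place of $s_k,y_k,\tau_k,v_k$. If $\Pi$ is the orthogonal projection onto $s^\perp$, then

$$u^TB(s,y,t)u=\frac{\|\Pi u\|^2}{v}+\frac{(y^Tu)^2}{s^Ty}+t\|u-\Pi u\|^2.\tag{6}$$

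For $u\neq0$, the first term vanishes only when $u$ is a multiple of $s$, and then the second term is positive. Thus $B(s,y,t)$ is positive definite on $D$.

**Algorithm 1** (NSMA [8]).

- **Input.** A point $x_0$, the constants in (2) and (3), and an admissible $v$. Put $B_0=I$ and $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Find $d_k$ and $x_{k+1}$ from (1) and (2).
- **Step 3.** Evaluate $\tau_k$ by (3) and put $B_{k+1}=B(s_k,y_k,\tau_k)$.
- **Step 4.** Increase $k$ by one and return to Step 1.

A positive tolerance in Step 1 only cuts the same sequence short. In practice $d_k$ is computed from the explicit inverse (11) below, which the convergence proofs do not need.

**Remark 1.** The closed formulas (26) and (32) printed in [8] differ from the truncated roots above in two ways.

(i) They truncate $c-b$ in the denominator only, whereas the proof of [8, Lemma 3] uses the truncated value in the numerator too. We follow that proof. Section 4 shows that the theorem is false under the other reading.

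(ii) The denominator of (32) lacks a factor $\tau_k$, so that it gives $\tau_kv_k^{MF}$ instead of the root $v_k^{MF}$. Remark 2 covers this variant.

## 3 Convergence analysis

The hypotheses are those of [8].

**Assumption 1.** *The level set $S=\{x: f(x)\le f(x_0)\}$ is bounded, and $\nabla f$ is Lipschitz continuous with constant $L>0$ on a neighborhood $N$ of $S$.*

Since $S$ is compact, $f$ attains its minimum $f^*$ at some $x^*\in S$, and $\|\nabla f\|\le\mu$ on $S$ for some $\mu$. Uniform convexity on $N$ means that, for some $\zeta>0$,

$$f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\frac\zeta2\|x'-x\|^2,\qquad x,x'\in N.\tag{7}$$

We assume that $g_k\ne0$ for all $k$, since otherwise the algorithm stops at a stationary point. Put $\omega_k=-g_k^Td_k/(\|g_k\|\|d_k\|)$. The next lemma collects the standard LS facts.

**Lemma 2.** *Under Assumption 1, Algorithm 1 is well defined, $x_k\in S$, and*

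$$s_k^Ty_k\ge(1-\sigma)\omega_k\|g_k\|\|s_k\|>0,\qquad f_k-f_{k+1}\ge\frac{\delta(1-\sigma)}{L}\,\omega_k^2\|g_k\|^2.\tag{8}$$

*If the eigenvalues of $B_k$ lie in $[m,M]$ with $m>0$, then $g_k^Td_k\le-\|g_k\|^2/M$ and $\omega_k^2\ge m/M$.*

*Proof.* Suppose that $x_k\in S$ and $B_k$ is positive definite, as is the case for $k=0$. Then $\omega_k>0$. A Wolfe step exists along any descent direction of a $C^1$ function that is bounded below [12, Lemma 3.1], and it gives $x_{k+1}\in S$. The second condition in (2) yields the first part of (8). Hence $B_{k+1}$ is positive definite, and the induction continues.

Since $s_k^Ty_k\le L\|s_k\|^2$, we get $\|s_k\|\ge(1-\sigma)\omega_k\|g_k\|/L$. Inserting this in $f_k-f_{k+1}\ge\delta\omega_k\|g_k\|\|s_k\|$ completes (8).

Finally, the number $-g_k^Td_k=g_k^TB_k^{-1}g_k=d_k^TB_kd_k$ is at least $\|g_k\|^2/M$ and at least $m\|d_k\|^2$. Multiplying these two bounds gives $\omega_k^2\ge m/M$. □

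We can now prove the main theorem.

**Theorem 1.** *Let Assumption 1 hold and let $f$ be uniformly convex on $N$. Run Algorithm 1 with any $\tau,C,p\ge0$ and any admissible parameter, in particular with $v^{TR}$, $v^{DT}$ or $v^{MF}$. Then the sufficient descent condition $g_k^Td_k\le-\|g_k\|^2/M$ holds for some constant $M>0$, and $g_k\to0$. Moreover, $x_k\to x^*$ R-linearly.*

*Proof.* By (7), $s_k^Ty_k\ge\zeta\|s_k\|^2$ and $f_k-f_{k+1}\le-g_k^Ts_k$. The latter gives $\theta_k\le s_k^Ty_k\le L\|s_k\|^2$. Therefore every triple $(s_k/\|s_k\|,\,y_k/\|s_k\|,\,\tau_k)$ belongs to the compact set

$$K=\{(s,y,t):\ \|s\|=1,\ \ \|y\|\le L,\ \ s^Ty\ge\zeta,\ \ 0\le t\le\tau L+C\mu^p\}\subset D.$$

The function (6) is continuous and positive on $K\times\{u:\|u\|=1\}$. Its values therefore lie in an interval $[m,M]$, where we may take $0<m\le1\le M$. Since

$$B_0=I,\qquad B_{k+1}=B\Big(\frac{s_k}{\|s_k\|},\frac{y_k}{\|s_k\|},\tau_k\Big),$$

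the eigenvalues of every $B_k$ lie in $[m,M]$. Lemma 2 now gives sufficient descent and $f_k-f_{k+1}\ge\kappa\|g_k\|^2$, with $\kappa=\delta(1-\sigma)m/(LM)$. As $f$ is bounded below, $g_k\to0$.

For the rate, apply (7) to $x_k$ and $x^*$ in both orders to obtain

$$\frac\zeta2\|x_k-x^*\|^2\le f_k-f^*\le\frac{\|g_k\|^2}{2\zeta}.\tag{9}$$

Thus $f_{k+1}-f^*\le(1-2\zeta\kappa)(f_k-f^*)$, and $x_k\to x^*$ R-linearly. □

**Remark 2.** The same argument proves convergence for the variant $v_k=\tau_kv_k^{MF}$ of Remark 1(ii). Let $C>0$, which keeps this parameter positive and is also required by the treatment of MF in [8]. If $\|g_k\|\ge\eta>0$ for all $k$, the normalized triples lie in the compact set $K\cap\{t\ge C\eta^p\}$. On this set $tv^{MF}$ is continuous and positive, so the proof above gives $g_k\to0$, a contradiction. Hence $\liminf\|g_k\|=0$. Since $f_k$ decreases, (9) gives $x_k\to x^*$.

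This completes the proof of [8, Theorem 1]. Nothing below is needed for it.

For general functions, it is stated in [8], with a reference to [1] in place of a proof, that convergence holds once $y_k$ is replaced by $\tilde y_k=y_k+\tau_ks_k$. We prove this for $C>0$ and show that the replacement is unnecessary. The ratio $s_k^Ty_k/\|s_k\|^2$ may now approach zero, so we use an explicit bound on the parameters.

**Lemma 3.** *Each of $v^{TR}$, $v^{DT}$ and $v^{MF}$ satisfies $t/4\le1/v\le c+1$ on $D$.*

*Proof.* Recall that $t<b\le c$. For TR, $1/v=c$. For DT, $1/v=b+av\ge b$, and consequently $av\le a/b\le\psi(c-b)\le c-b+1$. For MF, the defining equation can be written as

$$(n-1)\,b\,(cv-1)+av\,\big((n-2)cv-2(n-1)\big)=0.$$

The left-hand side is negative if $cv<1$. Since $n\ge3$, it is positive if $cv>4$. Hence $c/4\le1/v\le c$. □

Two ingredients of the next proof are known. The use of the term $C\|g_k\|^p$ goes back to [10], and bounding $s_k^Ty_k$ below by the Wolfe condition is common for conjugate gradient methods (see, e.g., [7]). We combine them into a recursion for $\omega_k$.

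**Theorem 2.** *Let Assumption 1 hold and let $C>0$. Then Algorithm 1 with $v^{TR}$, $v^{DT}$ or $v^{MF}$ satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The same is true if Step 3 uses $B_{k+1}=B(s_k,\tilde y_k,\tau_k)$.*

*Proof.* Since $s_k^T\tilde y_k\ge s_k^Ty_k$, Lemma 2 and its proof hold for both versions. Suppose that $\|g_k\|\ge\eta>0$ for all $k$. Then $\tau_k\ge C\eta^p$. From $\|y_k\|^2\le2\mu L\|s_k\|$ and (8),

$$r_k:=\frac{\|y_k\|^2}{s_k^Ty_k}\le\frac R{\omega_k},\qquad R=\frac{2\mu L}{(1-\sigma)\eta}.$$

By the Cauchy–Schwarz inequality,

$$\|\tilde y_k\|^2\le(\|y_k\|+\tau_k\|s_k\|)^2\le(r_k+\tau_k)\big(s_k^Ty_k+\tau_k\|s_k\|^2\big)=(r_k+\tau_k)\,s_k^T\tilde y_k.$$

So in either version the value of $c$ used for $B_{k+1}$ is at most $r_k+2\tau_k$. By (6) and Lemma 3, the eigenvalues of $B_{k+1}$ lie in $[\tau_k/4,\ 2c+1]$. Lemma 2 and $\omega_k\le1$ then give

$$\frac1{\omega_{k+1}^2}\le16+\frac{8r_k+4}{\tau_k}\le\frac\Lambda{\omega_k},\qquad\Lambda=16+\frac{8R+4}{C\eta^p}.\tag{10}$$

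Since $\omega_0=1$, induction in (10) shows that $\omega_k\ge1/\Lambda$ for all $k$. By (8), every step lowers $f$ by at least a fixed positive amount. This is impossible, because $f$ is bounded below. □

## 4 An example on the truncation

We show that the DT and MF methods can stall on a uniformly convex quadratic if only the denominators of (26) and (32) in [8] are truncated.

The direction in [8] is computed from the Sherman–Morrison inverse of $B(s,y,t)$,

$$H=vI-v\frac{sy^T+ys^T}{s^Ty}+\Big(1+v\frac{\|y\|^2}{s^Ty}\Big)\frac{ss^T}{s^Ty}-\frac{t}{b+tv(c-b)}\,\frac{zz^T}{s^Ty},\tag{11}$$

where $z=(1+v\|y\|^2/s^Ty)s-vy$. If $y$ is parallel to $s$, then $c=b$ and the untruncated numerators of both formulas vanish. In that case $v=0$, the matrix (4) is undefined, and $H$ is a multiple of $ss^T$. It therefore suffices to find a run with $y_1$ parallel to $s_1$ and $0\ne g_2\perp s_1$.

Take $n=3$, $C=1$, $p=0$ and $\delta<1/2<\sigma$. For a quadratic function $\theta_k=0$, so $\tau_k=1$. For the pair $s_0=(1,0,0)^T$, $y_0=(1,1,0)^T$ we have $b=2$ and $c=3$, so the truncation is inactive. The number $\lambda=1/v_0$ equals $1+\sqrt2$ for DT and $1+\sqrt7/2$ for MF. Put $q=(\lambda+2)/3>1$ and

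$$f(x)=\tfrac12x^TGx,\qquad G=\begin{pmatrix}1&1&0\\1&1+q-1/q&0\\0&0&1\end{pmatrix}.$$

The matrix $G$ is positive definite. Choose $x_0$ with $g_0=(-2,0,0)^T$. The step $\alpha_0=1/2$ satisfies (2) and produces the pair $s_0,y_0$ above, together with

$$g_1=\begin{pmatrix}-1\\1\\0\end{pmatrix},\qquad B_1=\begin{pmatrix}2&1&0\\1&3q-1&0\\0&0&\lambda\end{pmatrix},\qquad d_1=\frac1{2q-1}\begin{pmatrix}q\\-1\\0\end{pmatrix}.$$

Since $Gd_1=(1-1/q)d_1$, the vector $y_1$ is parallel to $s_1$. Let $\alpha_1$ be the exact LS step, which satisfies (2). Then $g_2\perp s_1$, and $g_2=g_1+y_1\ne0$ because $g_1$ is not parallel to $s_1$. Hence $d_2=0$ at a nonstationary point.

## 5 Conclusion

The convergence of NSMA for uniformly convex functions with Lipschitz gradient follows from three properties of its update: continuity, positive definiteness, and invariance under scaling of the secant pair. The formulas for the TR, DT and MF parameters enter only through Lemma 1, so any other admissible parameter is covered by the same proof. The argument does not give explicit constants in the linear rate. When $C>0$ and Assumption 1 holds, the three methods also satisfy $\liminf\|g_k\|=0$ without convexity. Both results hold for the exact parameters and for the consistently truncated ones.
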